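\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\diag}{diag}

\title{On the Privacy Cost of Learning Rate Decay\\ under Secure Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study what secure aggregation hides when the same clients train together for many rounds. A standard defense against multi-round attacks rests on the premise that such clients cannot be separated. We show that this premise is false for federated averaging, and we determine exactly when it fails for least squares. With $M$ clients, $K$ local steps and $r$ distinct client learning rates, the aggregated updates determine every client's loss, for almost all full-rank data, if and only if $\min\{K,r\}>M$. The observer can be passive, and needs a number of rounds within a constant factor of the minimum. When $K\ge 2M$ and the learning rate decays, we recover all clients in polynomial time, however much data they hold, and no data-independent client selection rule prevents this. For a fixed number of clients with Gaussian features, the attack tolerates mini-batching and added noise. We also show that for logistic regression, two local steps make any number of clients identifiable.
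\end{abstract}

\section{Introduction}

Federated learning (FL) was designed so that raw data never leaves its owner. In the FedAvg algorithm \citep{mcmahan}, each client takes several gradient steps on its own data, and a server averages the results. Individual updates turned out to be revealing, so FL is often run with \emph{secure aggregation} \citep{bonawitz}, a cryptographic protocol that discloses only their sum.

That guarantee concerns one sum, while training publishes thousands. When participation varies, an observer can compare rounds and isolate a client \citep{lam,so,kerkouche}. The remedy of \citet{so} is to place clients in fixed batches that always participate together. They prove that this stops linear attacks on local models that do not change over time. They further argue that unchanging models are the worst case, and that ``the server cannot separate individual models within the same batch even through non-linear operations.''

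What a fixed group actually reveals has remained unresolved. \citet{elkordy} ask how much the aggregates leak about an individual client, and prove bounds for one local step, but treat FedAvg only empirically. \citet{marchand} show that some samples can be recovered and grouped by client when the model begins with a dense ReLU layer. Neither result says when the clients' losses are determined.

In this work, we answer this question for least squares. With one local step, this model reveals only a pooled covariance matrix and a pooled vector, so it isolates the effect of local computation. Three questions guide the analysis.
\begin{itemize}
\item Can a passive observer separate clients who always participate together?
\item Which choices in the training algorithm decide the answer?
\item Can the separation be done efficiently, and in the presence of noise?
\end{itemize}

Our starting point comes from optimization. \citet{ck} showed that on quadratics, FedAvg follows the gradient of a \emph{surrogate loss} that depends on the client learning rate, and that this rate must decay for FedAvg to reach the true minimizer. We read each surrogate as a different nonlinear measurement of the same clients. This leads to the following findings.
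\begin{enumerate}
\item We prove a sharp threshold. With $K$ local steps and $r$ distinct client learning rates, $M$ generic full-rank clients are identifiable if and only if $\min\{K,r\}>M$. Above the threshold, $(M+1)(d+1)$ rounds of honest training suffice in dimension $d$, and $M(d+3)/2$ are necessary.
\item We give a spectral algorithm that recovers every client's loss when $K\ge2M$, and with fewer steps when clients hold few examples. It defeats fixed batches, and every other selection rule that is independent of the data.
\item We show that for fixed $M$, enough local steps and Gaussian features, the algorithm succeeds from polynomially many noisy rounds. The clients may all have the same data distribution.
\item We show that for logistic regression, two local steps reveal which examples belong together, whatever the number of clients.
\end{enumerate}

\subsection{Related work}

\paragraph{Attacks on secure aggregation}
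A malicious server can extract client data by modifying the model or by sending different models to different clients \citep{fowl,pasquini}. The passive attacks of \citet{lam}, \citet{so} and \citet{kerkouche} rely on changing participation. \citet{ngo} show that one aggregate can distinguish two known candidate updates. The attack of \citet{marchand} is passive, allows full participation, and also exploits local steps. It finds samples that activate a ReLU neuron alone, recognizes them with a data prior, and groups some of them by client.

\paragraph{Reconstructing quadratic losses}
\citet{farokhi} study the recovery of one quadratic from its gradient iterates. \citet{driouich} and \citet{diana} recover a client's least squares solution from $d+1$ of its \emph{individual} messages, which secure aggregation hides. The surrogate loss that we use is due to \citet{ck}, who applied it to convergence and did not consider what it reveals.

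\paragraph{Moments and identifiability}
The eigenvalue step of our algorithm is the block Prony method, also known as Hankel realization \citep{ho,juang,fleming}. Our uniqueness proof follows the tangential contact strategy from tensor decomposition \citep{chiantini}. Section~\ref{sec:logistic} uses a dimension count of \citet{sontag} and the small step expansion of \citet{nichol}.

\paragraph{Comparisons to our work}
The closest results are those of \citet{marchand} and \citet{diana}. We work in the threat model of the former, but prove complete recovery, with no data prior, activation sparsity or limit on dataset size. We obtain the conclusion of the latter for all clients at once, without seeing any individual message. To our knowledge, no threshold for separating a fixed group was previously known. The linear guarantee of \citet{so} remains valid. Our results refute its claimed extension to changing models and nonlinear attacks.

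\paragraph{Notation}
We write $\norm{\cdot}$ for the Euclidean and operator norms, $\norm{\cdot}_F$ for the Frobenius norm, and $A^+$ for the pseudoinverse. The space $\Sym$ of symmetric $d\times d$ matrices has dimension $\nu=d(d+1)/2$. ``Almost all'' refers to Lebesgue measure. We often use the fact that a polynomial, rational or real analytic function that is nonzero somewhere is nonzero almost everywhere.

\section{Preliminaries}

There are $M$ clients with positive weights $w_i$ summing to one. Client $i$ holds features $Z_i\in\R^{n_i\times d}$ and labels $y_i\in\R^{n_i}$, and has loss $f_i(x)=\norm{Z_ix-y_i}^2/(2n_i)$. Define
\[
A_i:=Z_i^\top Z_i/n_i,\qquad c_i:=A_i^+Z_i^\top y_i/n_i,\qquad N:=\sum_{i=1}^M\min\{n_i,d\}.
\]
Then $\nabla f_i(x)=A_i(x-c_i)$, and $c_i$ is the client's optimal local model. We call $(A_i,c_i)_{i\le M}$ the \emph{cohort}. It determines each $f_i$ up to a constant. To \emph{disaggregate} is to recover the cohort up to relabeling of the clients, an ambiguity that is unavoidable when the weights are equal.

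\subsection{FedAvg with secure aggregation}

Fix an initial model $x_1$ and a \emph{schedule} of positive client rates $\gamma_t$ and server rates $\eta_t$. In round $t$, client $i$ takes $K$ gradient steps of size $\gamma_t$ from $x_t$, and forms the sum $q_t^i$ of its $K$ gradients. Secure aggregation releases only $q_t$, where
\[
q_t=\sum_iw_iq_t^i,\qquad x_{t+1}=x_t-\eta_tq_t.
\]
The choice $\eta_t=\gamma_t$ is ordinary model averaging. The \emph{transcript} is the sequence of global models $x_1,x_2,\dots$.

\paragraph{Threat model and scope}
The observer knows $K$, the schedule and the transcript, and hence every $q_t$. It influences nothing, and could be the server or any client. Outside Section~\ref{sec:noise}, gradients are full-batch and arithmetic is exact. A statement about almost all data holds with probability one under any data distribution with a density. Our results are theoretical, and we make no claim about large cohorts at machine precision.

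\subsection{Outline}
Section~\ref{sec:transcript} identifies the information in a transcript, and Section~\ref{sec:example} examines two clients. Section~\ref{sec:threshold} gives the threshold, Section~\ref{sec:algorithm} the algorithm, and Section~\ref{sec:logistic} the extension to logistic regression. Proofs not given in the text are in Appendix~\ref{sec:proofs}.

\section{Transcripts as surrogate losses}\label{sec:transcript}

For $\gamma>0$, define the polynomial
\[
\phi_\gamma(\lambda):=\frac{1-(1-\gamma\lambda)^K}{\gamma}=\sum_{k=1}^K\binom Kk(-\gamma)^{k-1}\lambda^k.
\]

\begin{lemma}[\citealp{ck}]\label{lem:surrogate}
We have $q_t^i=\phi_{\gamma_t}(A_i)(x_t-c_i)$. If each step uses an independent uniform mini-batch, the same holds in expectation given the past.
\end{lemma}

\begin{proof}
A local step multiplies the (expected) gradient by $I-\gamma_tA_i$. Sum the resulting geometric series.
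\end{proof}

Thus $q_t=H_{\gamma_t}x_t-h_{\gamma_t}$, where
\[
H_\gamma:=\sum_iw_i\phi_\gamma(A_i),\qquad h_\gamma:=\sum_iw_i\phi_\gamma(A_i)c_i.
\]
We call $(H_\gamma,h_\gamma)$ the \emph{surrogate} at rate $\gamma$. Define also the \emph{moments} $S_k:=\sum_iw_iA_i^k$ and $s_k:=\sum_iw_iA_i^kc_i$. Then
\begin{equation}\label{eq:moments}
(H_\gamma,h_\gamma)=\sum_{k=1}^K\binom Kk(-\gamma)^{k-1}(S_k,s_k).
\end{equation}
By the Vandermonde determinant, any $K$ of the polynomials $\phi_\gamma$ are linearly independent. The surrogates at $K$ distinct rates therefore determine the first $K$ moments, and with them all other surrogates.

The transcript depends on the data only through the surrogates. A passive observer cannot choose where they are evaluated, but the training trajectory visits enough points.

\begin{lemma}\label{lem:passive}
Fix $x_1$ and the schedule. For almost all data, the following can be computed by solving a linear system.
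\begin{enumerate}
\item The surrogate at rate $\gamma$, from any $d+1$ rounds that use this rate.
\item The moments $(S_k,s_k)_{k\le K}$, from any $K(d+1)$ rounds with pairwise distinct rates.
\end{enumerate}
If $N\ge d$, these systems have unique solutions. In that case the remaining rounds may involve any other sets of clients, chosen independently of the data.
\end{lemma}

For $m\le K$, call a schedule \emph{$m$-rich} if it uses $m$ different rates for $d+1$ rounds each, or has $K(d+1)$ rounds with pairwise distinct rates. The first case covers staircase decay, and the second covers schedules such as $\gamma_t\propto1/t$. In either case the observer learns the surrogates at $m$ rates.

We also need some generic spectral properties. Let $(\lambda_a,v_a)$ run over the nonzero eigenvalues and unit eigenvectors of $A_1,\dots,A_M$, and let $i(a)$ be the client that owns the pair $a$. Put $g_a:=(w_{i(a)}\lambda_a)^{1/2}v_a$, and let $W_\ell$ be the matrix with columns
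\[
(1,\lambda_a,\dots,\lambda_a^{\ell-1})\otimes g_a\in\R^{\ell d}.
\]

\begin{lemma}\label{lem:generic}
For almost all data:
\begin{enumerate}
\item There are $N$ eigenvalues $\lambda_a$, and they are distinct.
\item For $a\ne b$, we have $v_a\perp v_b$ if and only if $i(a)=i(b)$.
\item $W_\ell$ has rank $N$ whenever $\ell d\ge N$.
\end{enumerate}
\end{lemma}

\section{Local steps leave traces of individual clients}\label{sec:example}

Consider two clients of equal weight with invertible Hessians, and write $A_1=S_1+\Delta$ and $A_2=S_1-\Delta$. The first moment says nothing about $\Delta$. The second gives
\[
S_2-S_1^2=\Delta^2.
\]
Generically, this determines the eigenvectors of $\Delta$ and its eigenvalues $\delta_a$ up to sign. At most $2^{d-1}$ unordered pairs $\{A_1,A_2\}$ remain. The third moment gives
\[
S_3-S_1^3-S_1\Delta^2-\Delta^2S_1=\Delta S_1\Delta.
\]
In the eigenbasis of $\Delta$, this matrix has entries $\delta_a\delta_b(S_1)_{ab}$. These fix all the signs up to a common flip, which only swaps the clients. Finally,
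\[
2s_1=A_1c_1+A_2c_2,\qquad 2(s_2-S_1s_1)=\Delta(A_1c_1-A_2c_2)
\]
determine $c_1$ and $c_2$. Three local steps and three learning rates thus expose both clients. A single rate would not, since two identical clients can reproduce any one surrogate.

\begin{center}
\textbf{Each new client learning rate is a new measurement of the cohort,\\ until all $K$ moments are known.}
\end{center}

The example also shows why a null set must be excluded. If $A_1$ and $A_2$ are diagonal, exchanging one coordinate of the two losses leaves every moment unchanged.

\section{The identifiability threshold}\label{sec:threshold}

In this section, let $d,M\ge2$, $w_i=1/M$ and $n_i\ge d$. Cohorts range over the open set where every $A_i$ is positive definite. The map from full-rank data to cohorts is a surjective submersion, so ``almost all data'' and ``almost every cohort'' agree.

Suppose the schedule uses $r$ distinct client rates. Call two cohorts \emph{equivalent} if they have the same surrogates at these rates. Equivalent cohorts produce identical transcripts, even if the server chooses the broadcast model adaptively.

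\begin{theorem}[Threshold]\label{thm:threshold}
Fix any $r$ distinct positive rates, and let $m=\min\{K,r\}$.
\begin{enumerate}
\item If $m<M$, then for almost every cohort, any sufficiently small change to any $M-m$ clients can be offset by the other $m$ clients to give an equivalent cohort.
\item If $m=M$, almost every cohort is equivalent to only finitely many cohorts. On a nonempty open set there are at least $(M!)^{d-1}$ of them up to relabeling.
\item If $m>M$, almost every cohort is equivalent only to its relabelings.
\end{enumerate}
\end{theorem}

A surrogate has as many coordinates as one client, which suggests where the threshold should lie. Counting coordinates cannot exclude a distant second solution, however. To do so, we show that the eigenvalues of such a solution must be common roots of two determinants. We then separate the unwanted roots by moving all Hessians toward $\gamma^{-1}I$, where $\phi_\gamma'$ has its only zero.

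Lemma~\ref{lem:passive} turns the theorem into a statement about one honest run.

\begin{corollary}\label{cor:rounds}
If $K>M$ and the schedule is $(M+1)$-rich, then for almost all data the transcript determines the cohort up to relabeling. In particular, $(M+1)(d+1)$ rounds can suffice. For any $K$ and any schedule with fewer than $M(d+3)/2$ rounds, almost every cohort shares its transcript with infinitely many others.
\end{corollary}

\begin{center}
\textbf{In exact arithmetic, a fixed cohort needs more than $\min\{K,r\}$ members\\ to leave more than finitely many candidates for each of them.}
\end{center}

Part 1 of the theorem is a statement of non-identifiability. It does not imply differential privacy.

\section{Recovering the clients efficiently}\label{sec:algorithm}

\subsection{Exact updates}

We now allow arbitrary weights and sample sizes. Set $\ell=\lfloor K/2\rfloor$ and arrange the moments as
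\begin{equation}\label{eq:hankel}
C_0:=[S_{j+k-1}]_{j,k=1}^\ell,\qquad C_1:=[S_{j+k}]_{j,k=1}^\ell,\qquad s:=(s_1,\dots,s_\ell).
\end{equation}
Algorithm~\ref{alg} first extracts the eigenpairs of all clients as one unlabeled list. It then sorts the list by client, using the fact that only eigenvectors of the same client are orthogonal.

\begin{algorithm}[ht]
\caption{\textsc{Disaggregate}$(C_0,C_1,s)$}\label{alg}
\begin{algorithmic}[1]
\STATE $X\leftarrow(C_0^+)^{1/2}$
\STATE $(\lambda_a,o_a)\leftarrow$ the nonzero eigenvalues and unit eigenvectors of $XC_1X$
\STATE $g_a\leftarrow$ the first $d$ entries of $C_0^{1/2}o_a$, and $\zeta_a\leftarrow o_a^\top Xs$
\STATE form the graph that joins $a$ and $b$ when $g_a\perp g_b$
\FOR{each connected component $I$}
\STATE output $A=\sum_{a\in I}\lambda_ag_ag_a^\top/\norm{g_a}^2$ and $c=\sum_{a\in I}\zeta_ag_a/\norm{g_a}^2$
\ENDFOR
\end{algorithmic}
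\end{algorithm}

\begin{theorem}[Efficient recovery]\label{thm:algorithm}
Suppose $K\ge2\lceil N/d\rceil$ and the schedule is $K$-rich. For almost all data, the inputs \eqref{eq:hankel} can be computed from the transcript, and Algorithm~\ref{alg} outputs the cohort up to relabeling.
\end{theorem}

\begin{proof}
The inputs are given by Lemma~\ref{lem:passive} and \eqref{eq:moments}. Let $W=W_\ell$, $\Lambda=\diag(\lambda_a)$ and $\zeta_a=g_a^\top c_{i(a)}$. Since $S_k=\sum_a\lambda_a^{k-1}g_ag_a^\top$ and $s_k=\sum_a\lambda_a^{k-1}\zeta_ag_a$,
\[
C_0=WW^\top,\qquad C_1=W\Lambda W^\top,\qquad s=W\zeta.
\]
By Lemma~\ref{lem:generic}, $W$ has full column rank. Hence $O=XW$ has orthonormal columns, and
\[
XC_1X=O\Lambda O^\top,\qquad C_0^{1/2}O=W,\qquad O^\top Xs=\zeta.
\]
The $\lambda_a$ are distinct, so lines 2 and 3 return each $\lambda_a$ together with $\pm(g_a,\zeta_a)$. By Lemma~\ref{lem:generic}, the components are the clients. The signs cancel in line 6, which gives the spectral expansions of $A_i$ and of $c_i\in\operatorname{range}(A_i)$.
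\end{proof}

The attack consists of linear solves and two symmetric eigendecompositions of size $O(Kd)$. It does not need to know $M$, the weights or the sample sizes. By Lemma~\ref{lem:surrogate}, its output determines every message $q_t^i$ that secure aggregation concealed.

As $N\le Md$, the condition $K\ge2M$ always suffices. Small datasets need fewer steps: for $100$ clients with $50$ examples each in dimension $1000$, the condition is $K\ge10$. In the overparameterized case, the learning rate only has to change once.

\begin{corollary}[One learning rate drop]\label{cor:drop}
Let $N\le d$ and $K\ge2$, and suppose two rates $\gamma>\gamma'$ are used for $d+1$ rounds each. For almost all data with $\gamma\max_i\norm{A_i}<1$, the cohort can be efficiently recovered up to relabeling.
\end{corollary}

We can also return to the defense by client selection.

\begin{corollary}[Client selection does not help]\label{cor:selection}
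Consider a finite population with all $n_i\ge d$. Suppose each round averages the updates of a known set of at most $M$ clients, chosen independently of the data. Let $K\ge2M$ and let $\gamma_t$ be strictly decreasing. For almost all data, every set that is selected $K(d+1)$ times can be efficiently disaggregated. In an infinite run, this covers all but finitely many rounds.
\end{corollary}

\begin{proof}
Apply the last part of Lemma~\ref{lem:passive} to the rounds in which the set is selected, and then Algorithm~\ref{alg}. There are only finitely many sets.
\end{proof}

Theorem~\ref{thm:algorithm} extends to the other local update methods of \citet{ck}, such as first-order MAML. There a client weights its $j$th gradient by $\theta_j\ge0$, with $\theta_K>0$. This replaces $\binom Kk$ in \eqref{eq:moments} by $\sum_j\theta_j\binom{j-1}{k-1}>0$, and the proof is unchanged.

\subsection{Stochastic updates}\label{sec:noise}

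Moment methods can be badly conditioned, so we next ask whether the attack depends on exact observations. Suppose that
\[
q_t=H_{\gamma_t}x_t-h_{\gamma_t}+e_t,
\]
and let $\mF_t$ be the history before round $t$. Expectations here are conditional on the data.

\begin{assumption}\label{assm}
There are $\sigma,\eta\in(0,1]$ and $R\ge1$ such that, for all $t$ and $i$,
\[
\E[e_t\mid\mF_t]=0,\qquad \E[e_te_t^\top\mid\mF_t]\succeq\sigma^2I,\qquad \eta_t\ge\eta,
\]
and $\E\norm{e_t}^4$, $\E\norm{x_t}^4$ and $\norm{c_i}^4$ are at most $R^4$.
\end{assumption}

By Lemma~\ref{lem:surrogate}, the two conditional requirements hold for mini-batch SGD with independent $\mathcal N(0,\sigma^2I)$ noise added to the aggregate. Unbiased random rounding may be included as well. The moment bounds say that training does not diverge. For example, with full batches, Gaussian noise, invertible $A_i$ and finitely many rates $\eta_t=\gamma_t\le1/\max_i\norm{A_i}$, each round is a contraction, and the bounds hold uniformly in $t$.

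We first give a quantitative form of Lemma~\ref{lem:generic}.

\begin{lemma}\label{lem:conditioning}
Fix $M$ and $\alpha>1$. Let $w_i=1/M$ and $n_i=\lceil\alpha d\rceil$, and let all entries of the $Z_i$ be independent standard Gaussians. There are positive constants $\mu,L,c,\ell_0$, depending only on $M$ and $\alpha$, such that the following hold with probability tending to one as $d\to\infty$.
\begin{enumerate}
\item All eigenvalues of the $A_i$ lie in $[\mu,L]$, and $|\lambda_a-\lambda_b|\ge d^{-5}$ for $a\ne b$.
\item $|v_a^\top v_b|\ge d^{-3}$ whenever $i(a)\ne i(b)$.
\item $\norm{W_\ell y}\ge c\norm y$ for all $y$ and all $\ell\ge\ell_0$.
\end{enumerate}
\end{lemma}

\begin{theorem}[Noisy recovery]\label{thm:noise}
In the setting of Lemma~\ref{lem:conditioning}, fix $K\ge2\ell_0$ and $K$ distinct rates. There is a constant $C$, depending only on $M,\alpha,K$ and the rates, with the following property. Suppose the conclusions of the lemma and Assumption~\ref{assm} hold. Let $\epsilon,\delta\in(0,1)$, and suppose each rate is used for $T+1$ consecutive rounds, where
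\[
T\ge\frac{CR^{10}d^{16}}{\eta^4\sigma^4\delta^3\epsilon^2}.
\]
Then with probability at least $1-\delta$, a polynomial-time algorithm recovers every $A_i$ and $c_i$ to error $\epsilon$, up to relabeling.
\end{theorem}

These exponents are crude, and the bound is far above practical training lengths. Its content is that inverse polynomial accuracy in the surrogates is enough. In contrast, with full batches and data-independent noise, the equivalent cohorts in Theorem~\ref{thm:threshold} have the same transcript distribution however long training lasts. There is no conflict with differential privacy, whose guarantee weakens with $T$ at a fixed noise level.

\section{Beyond quadratic losses}\label{sec:logistic}

A quadratic surrogate has finitely many coefficients, which is why a large cohort can hide behind it. Other losses need not offer this protection. Consider logistic regression with $M$ equally weighted clients holding $n$ examples each. Absorbing the labels into the features $z_a\in\R^d$, we write
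\[
f_i(x)=\frac1n\sum_{a:\,i(a)=i}\log\bigl(1+e^{z_a^\top x}\bigr).
\]
With $K=1$, the transcript is unaffected by how the examples are divided among clients. A second step changes this.

\begin{theorem}\label{thm:logistic}
Let $K\ge2$ and $Mn\ge2d$, and run $(Mnd+1)d+1$ rounds. For almost all data and initial models, and then almost every schedule, the transcript determines the set $\{z_a:i(a)=i\}$ of every client, up to relabeling of the clients.
\end{theorem}

This is an identifiability result only. We do not have an efficient algorithm for this case.

\section{Open questions}

For full-rank clients, our algorithm uses $2M$ local steps and all the moments, while $M+1$ steps and $M+1$ rates determine the cohort. We do not know whether the threshold can be reached in polynomial time.

A second question concerns precision. We have not tracked how the constants in Theorem~\ref{thm:noise} depend on $M$, and we expect the conditioning to worsen exponentially. A matching lower bound would tell system designers how large a cohort must be for a given word length.

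Finally, \citet{ck} show that a fixed client learning rate biases FedAvg, and we have shown that each additional rate reveals more about the clients. It would be useful to know the best trade-off between accuracy and communication that a schedule with fewer than $M$ distinct rates can achieve.

\appendix
\section{Proof of results}\label{sec:proofs}

\subsection{Results from Section~\ref{sec:transcript}}

\subsubsection{Lemma~\ref{lem:passive}}

\begin{proof}
Let $k=1$ in the first case and $k=K$ in the second. For the given rounds, put
\[
u_t=(1,\gamma_t,\dots,\gamma_t^{k-1})\otimes(1,x_t-x_1).
\]
Then $q_t=\Xi u_t$. In the first case $\Xi=[H_\gamma x_1-h_\gamma,\ H_\gamma]$. In the second, $\Xi$ has blocks $(-1)^{j-1}\binom Kj[S_jx_1-s_j,\ S_j]$. It suffices to find $\Xi$.

Let $D=\min\{N,d\}$, and let $U$ be the span of all feature vectors, so that $\dim U\le D$. Each $u_t$ lies in $\R^k\otimes(\R\oplus U)$, and $\Xi$ vanishes on the orthogonal complement of this space. If $k(D+1)$ of the $u_t$ are independent, it follows that $\Xi=[q_t][u_t]^+$. When $D=d$, such vectors span $\R^{k(d+1)}$, so the solution is unique whatever happens in other rounds.

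Fix $k(D+1)$ of the given rounds. The Gram determinant of their $u_t$ is a polynomial in the data, so one dataset on which it is nonzero is enough. Assign each coordinate $a\le D$ to a client, giving client $i$ at most $n_i$ coordinates. Give that client one example along the $a$th axis, scaled and labeled so that its loss has curvature $\lambda_a>0$ and minimizer $(x_1)_a-1$ in this coordinate. Set all other examples, including those of any outside clients, to zero. Then
\[
(x_t-x_1)_a=\pi_{t,a}(\lambda_a)-1,\qquad
\pi_{t,a}(\lambda):=\prod_{t'<t}\bigl(1-\eta_{t'}w_{t',a}\,\phi_{\gamma_{t'}}(\lambda)\bigr),
\]
where $w_{t',a}\ge0$ is the weight of the owner of $a$ in round $t'$. This weight is positive in the given rounds, so $\deg\pi_{t,a}$ strictly increases along them.

Put $\pi_{t,0}=1$. After column operations, we must show that the square matrix with rows indexed by $t$ and entries $\gamma_t^j\pi_{t,a}(\lambda_a)$, for $0\le j<k$ and $0\le a\le D$, is nonsingular for some $\lambda$. By Laplace expansion, its determinant is
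\[
\sum_{(I_0,\dots,I_D)}\pm\prod_{a=0}^D\Bigl(\det[\gamma_t^j]_{t\in I_a,\,j<k}\prod_{t\in I_a}\pi_{t,a}(\lambda_a)\Bigr),
\]
summed over ordered partitions of the rounds into sets of size $k$. Order monomials lexicographically by their degrees in $\lambda_D,\dots,\lambda_1$. The largest possible monomial arises only when $I_D$ holds the last $k$ rounds, $I_{D-1}$ the previous $k$, and so on. The Vandermonde factors of this term are nonzero. The determinant is therefore a nonzero polynomial, and is nonzero at some positive $\lambda$.
\end{proof}

\subsubsection{Lemma~\ref{lem:generic}}

\begin{proof}
\emph{Properties 1 and 3.} Let $r_i=\min\{n_i,d\}$. Property 1 holds when $\prod_i\tau^{r_i-d}\det(\tau I-A_i)$ has nonzero discriminant and nonzero constant term. Property 3 holds when some $N\times N$ minor of $W_\ell W_\ell^\top=[S_{j+k-1}]_{j,k\le\ell}$ is nonzero. These are polynomial conditions on the data, so one example suffices.

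Number the indices $a=1,\dots,N$ client by client. Choose distinct $\lambda_a>0$, and let $v_a$ be the coordinate vector with index $a$ modulo $d$. Since $r_i\le d$, each client receives orthonormal vectors. After permuting rows and columns and rescaling columns, $W_\ell$ is a direct sum of Vandermonde matrices with $\ell$ rows and at most $\lceil N/d\rceil\le\ell$ columns. It has full column rank.

\emph{Property 2.} Eigenvectors of one client are orthogonal by Property 1. Replacing $Z_i$ by $Z_iO$ for a uniformly random orthogonal $O$ preserves Lebesgue measure and makes each eigenvector of $A_i$ uniform on the sphere. With probability one, none is orthogonal to any of the finitely many $v_b$ of other clients. Fubini's theorem finishes the proof.
\end{proof}

\subsection{Results from Section~\ref{sec:threshold}}

Fix distinct rates $\gamma_1,\dots,\gamma_m$ with $m\le K$, and write $\phi_j=\phi_{\gamma_j}$. For $A=(A_1,\dots,A_M)\in\Sym^M$, define
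\[
F(A):=\Bigl(\sum_i\phi_j(A_i)\Bigr)_{j\le m},\qquad V(A):=[\phi_j(A_i)]_{j,i},\qquad J(A):=[D\phi_j(A_i)]_{j,i}.
\]
Here $D\phi(B):\Sym\to\Sym$ is the derivative of $B\mapsto\phi(B)$, so $J$ is the Jacobian of $F$. Up to the factor $1/M$, the surrogates are $\Psi(A,c):=(F(A),V(A)c)$, and
\begin{equation}\label{eq:jacobian}
D\Psi(A,c)=\begin{pmatrix}J(A)&0\\ *&V(A)\end{pmatrix}.
\end{equation}
At a \emph{scalar tuple} $A_i=\lambda_iI$, we have $V=[\phi_j(\lambda_i)]\otimes I_d$ and $J=[\phi_j'(\lambda_i)]\otimes I_\nu$. The $\phi_j$ are linearly independent and vanish at zero, so the $\phi_j'$ are independent too. Hence every square block submatrix of $V$ and of $J$ is invertible at almost every scalar tuple, and therefore at almost every $A$.

Suppose now that $m=M+1$. Let $\mathcal U$ be the set of $A$ for which the last $M$ block rows of both $V(A)$ and $J(A)$ are invertible. For $A\in\mathcal U$, there are unique matrices $P_j\in\R^{d\times d}$ and linear maps $Q_j:\Sym\to\Sym$, with $P_1$ and $Q_1$ the identity, such that
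\begin{equation}\label{eq:contact}
\sum_jP_j\phi_j(B)=0\qquad\text{and}\qquad\sum_jQ_j\circ D\phi_j(B)=0
\end{equation}
for $B=A_1,\dots,A_M$. They are rational functions of $A$ with no poles on $\mathcal U$. The main step is to show that there are no other solutions.

\begin{lemma}\label{lem:contact}
For almost every cohort, the only $B\in\Sym$ satisfying \eqref{eq:contact} are $A_1,\dots,A_M$.
\end{lemma}

\begin{proof}
Put $P(\tau)=\sum_j\phi_j(\tau)P_j$ and $Q(\tau)=\sum_j\phi_j'(\tau)Q_j$. Suppose $B$ satisfies \eqref{eq:contact} and $Bu=\beta u$. Since $D\phi(B)[uu^\top]=\phi'(\beta)uu^\top$,
\begin{equation}\label{eq:roots}
P(\beta)u=0,\qquad Q(\beta)[uu^\top]=0.
\end{equation}
Let $\chi(\tau)=\prod_i\det(\tau I-A_i)$, and let $\psi$ be the quotient on dividing $\det P$ by $\chi$. As $\chi$ is monic, the coefficients of $\psi$ are rational in $A$ with no poles on $\mathcal U$. When $\chi$ has simple roots, \eqref{eq:roots} for $B=A_i$ shows that $\det P=\chi\psi$.

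\emph{Step 1: $\psi$ and $\det Q$ have no common root for almost every $A$.}
Consider their resultant, taken with formal degrees $(K-M)d$ and $(K-1)\nu$. It is rational in $A$. It therefore suffices to find one $A\in\mathcal U$ at which $\det Q$ has degree $(K-1)\nu$ and shares no complex root with $\psi$.

Let $\tau_0=1/\gamma_1$. We claim that a linear combination of the $\phi_j'$ that vanishes to order at least $M$ at $\tau_0$ is a multiple of $\phi_1'$. Indeed, $\phi_j'(\tau)=K(1-\gamma_j\tau)^{K-1}$, so $\phi_1'$ vanishes there to order $K-1\ge M$. For $j\ge2$ and $0\le k<M$, the $k$th derivative of $\phi_j'$ at $\tau_0$ is
\[
\frac{K!}{(K-1-k)!}\,(1-\gamma_j\tau_0)^{K-1}\Bigl(\frac{-\gamma_j}{1-\gamma_j\tau_0}\Bigr)^k.
\]
Up to nonzero row and column factors, this is an $M\times M$ Vandermonde matrix with distinct nodes. The claim follows.

Take a sequence of scalar tuples in $\mathcal U$ whose entries $\lambda_1,\dots,\lambda_M$ are distinct and tend to $\tau_0$. At such a tuple, $P(\tau)=p(\tau)I_d$ and $Q(\tau)=q(\tau)I_\nu$. Here $p\in\operatorname{span}\{\phi_j\}$ and $q\in\operatorname{span}\{\phi_j'\}$ are nonzero and vanish at every $\lambda_i$. Thus
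\[
\psi=\Bigl(p(\tau)\Big/\prod_i(\tau-\lambda_i)\Bigr)^d,\qquad \det Q=q^\nu.
\]
Rescale $p$ and $q$ to have unit coefficient vectors, and pass to a subsequence along which they converge. The limits $p_*$ and $q_*$ are nonzero and vanish to order at least $M$ at $\tau_0$.

By the claim, $q_*$ is a multiple of $(1-\gamma_1\tau)^{K-1}$. So $q$ eventually has degree $K-1$, and all of its roots tend to $\tau_0$.

On the other hand, $p_*$ vanishes to order exactly $M$. Otherwise the claim would make $p_*'$ a multiple of $\phi_1'$. Since $p_*(0)=0$, the polynomial $p_*$ would then be a nonzero multiple of $\phi_1$, whereas $\phi_1(\tau_0)=1/\gamma_1\ne0$. By Hurwitz's theorem, there is a fixed disc around $\tau_0$ in which $p$ eventually has exactly $M$ roots, counted with multiplicity. These are the $\lambda_i$. Far enough along the sequence, this disc contains every root of $\det Q$ and no root of $\psi$. This completes Step 1.

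\emph{Step 2: identifying $B$.}
Let $A$ satisfy Step 1 and Lemma~\ref{lem:generic}, and let $(\beta,u)$ be an eigenpair of a solution $B$. By \eqref{eq:roots}, $\det Q(\beta)=0$, so $\psi(\beta)\ne0$. Also $\det P(\beta)=0$. Hence $\beta$ is a root of $\chi$ and a simple root of $\det P$. It follows that $\beta=\lambda_a$ for some $a$, and that $\ker P(\beta)$ is a line. This line contains both $u$ and $v_a$.

So every eigenpair of $B$ is an eigenpair of some $A_i$. By Property 2 of Lemma~\ref{lem:generic}, an orthonormal eigenbasis of $B$ must come from a single client $i$. Then $B=A_i$.
\end{proof}

\subsubsection{Theorem~\ref{thm:threshold}}

\begin{proof}
By \eqref{eq:moments}, two cohorts are equivalent exactly when their surrogates agree at $m=\min\{K,r\}$ chosen rates of the schedule.

\emph{Part 1.} For almost every cohort, the derivative of $\Psi$ with respect to any $m$ clients is invertible. This follows from \eqref{eq:jacobian} and the invertibility of square block submatrices. Apply the implicit function theorem.

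\emph{Part 2.} The set $E=\{A:\det J(A)\det V(A)=0\}$ is null. The map $F$ is a polynomial between spaces of equal dimension, and a local diffeomorphism off $E$. Hence $F(E)$ and $F^{-1}(F(E))$ are null. For $A$ outside the latter, the fiber of $F$ through $A$ avoids $E$. It is a discrete real algebraic set, and so is finite. Each of its points $A'$ determines $c'=V(A')^{-1}V(A)c$.

Next, take a tuple $A^0$ of diagonal matrices with distinct positive entries. For each coordinate separately, permute the corresponding entries among the clients. This gives $(M!)^d$ tuples with the same value of $F$, which form $(M!)^{d-1}$ classes under relabeling. The polynomial $\det J\det V$ is not identically zero on diagonal tuples, so we can choose $A^0$ such that all of these tuples avoid $E$. By the inverse function theorem, for every $A$ close to $A^0$, the value $F(A)$ has a preimage close to each of them. Choosing $c'$ as above gives the required cohorts.

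\emph{Part 3.} It is enough to use $M+1$ of the rates. We use three facts about semialgebraic sets \citep{vdd}. Such a set has nonempty interior if it has positive measure. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map on an open set is $C^1$ on a dense open subset.

The cohorts that share their value of $\Psi$ with some cohort other than a relabeling form a semialgebraic set. Suppose it has positive measure. By the three facts, there are a nonempty open set $\Omega$ and a $C^1$ map $g$ on $\Omega$ such that $\Psi\circ g=\Psi$ and $g(z)$ is never a relabeling of $z$. Choose $z=(A,c)\in\Omega$ with $A\in\mathcal U$ satisfying Lemma~\ref{lem:contact}, and write $g(z)=(A',c')$. Then
\[
D\Psi(A',c')\,Dg(z)=D\Psi(A,c).
\]
The right side is injective by \eqref{eq:jacobian}. So the square matrix $Dg(z)$ is invertible, and the two derivatives of $\Psi$ have the same range.

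Projecting this range onto its first component shows that $J(A')$ and $J(A)$ have the same range. In particular, $J(A')$ is injective. Now consider the vectors in the common range whose first component is zero. Since $J(A)$ and $J(A')$ are injective, these show that $V(A')$ and $V(A)$ have the same range too. Therefore every $A_i'$ satisfies \eqref{eq:contact}, and is one of $A_1,\dots,A_M$.

The $A_i'$ are distinct because $J(A')$ is injective. After relabeling, $A'=A$. Since $V(A)$ is injective, also $c'=c$. This contradicts the choice of $g$.
\end{proof}

\subsubsection{Corollary~\ref{cor:rounds}}

\begin{proof}
The linear systems of Lemma~\ref{lem:passive} depend only on the transcript and have unique solutions. Any cohort with the same transcript therefore has the same surrogates at $M+1$ rates, and Part 3 of Theorem~\ref{thm:threshold} applies.

For the converse, the transcript of $T$ rounds is a polynomial map from an open subset of $\R^{Md(d+3)/2}$ to $\R^{Td}$. Its rank is constant on an open set of full measure. If $T<M(d+3)/2$, the constant rank theorem gives a fiber of positive dimension through each point of that set.
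\end{proof}

\subsection{Results from Section~\ref{sec:algorithm}}

\subsubsection{Corollary~\ref{cor:drop}}

\begin{proof}
Both surrogates are known by Lemma~\ref{lem:passive}. Let $G$ have columns $G_a=(w_{i(a)}\phi_\gamma(\lambda_a))^{1/2}v_a$. It has full column rank by Lemma~\ref{lem:generic} with $\ell=1$. With $\rho=\phi_{\gamma'}/\phi_\gamma$ and $\zeta_a=G_a^\top c_{i(a)}$,
\[
H_\gamma=GG^\top,\qquad H_{\gamma'}=G\diag(\rho(\lambda_a))G^\top,\qquad h_\gamma=G\zeta.
\]
For $0<\lambda<1/\gamma$, the value $\rho(\lambda)$ is the average over $[0,\lambda]$, with positive weight $\phi_\gamma'$, of the strictly increasing function $((1-\gamma'\tau)/(1-\gamma\tau))^{K-1}$. So $\rho$ is positive and strictly increasing. Run Algorithm~\ref{alg} on $(H_\gamma,H_{\gamma'},h_\gamma)$, applying $\rho^{-1}$ to the eigenvalues in line 2. The proof of Theorem~\ref{thm:algorithm} applies with $G$ in place of $W$.
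\end{proof}

\subsubsection{Lemma~\ref{lem:conditioning}}

Write $n=\lceil\alpha d\rceil$. We use the following classical facts.
\begin{itemize}
\item[(a)] For $k\le k'$, the singular values of a $k'\times k$ standard Gaussian matrix lie within $\sqrt k+u$ of $\sqrt{k'}$ with probability at least $1-2e^{-u^2/2}$ \citep{davidson}.
\item[(b)] The eigenbasis of $A_i$ is uniformly distributed and independent of its eigenvalues. The unordered singular values of $Z_i/\sqrt n$ have density proportional to $\prod_j\omega_j^{n-d}e^{-n\omega_j^2/2}\prod_{j<k}|\omega_j^2-\omega_k^2|$ \citep{muirhead}.
\item[(c)] The empirical spectral distribution of $A_i$ converges weakly in probability to a law with bounded density \citep{mp}.
\end{itemize}

\begin{proof}
\emph{Property 1.} Fact (a) gives $\mu$ and $L$. By (b), the density of one singular value, given all the others of all clients, is proportional to $|p(\omega)|e^{-n\omega^2/2}$ for a polynomial $p$ of degree at most $n+d$. On $I=[0,\sqrt L]$, the exponential is within a factor of two of its Taylor polynomial of degree $O(n)$. So on $I$ the density is within a factor of two of $|\tilde p|$, for a polynomial $\tilde p$ of degree $k=O(d)$.

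Markov's polynomial inequality states that $\max_I|\tilde p'|\le2k^2|I|^{-1}\max_I|\tilde p|$. Hence $|\tilde p|$ is at least half its maximum on an interval of length $|I|/(4k^2)$. As the density integrates to at most one, it is $O(d^2)$ on $I$. Two eigenvalues in $[\mu,L]$ within $d^{-5}$ of each other have square roots within $O(d^{-5})$. A union bound over $O(d^2)$ pairs shows that this has probability $O(1/d)$.

\emph{Property 2.} By (b), $v_a^\top v_b$ is distributed as one coordinate of a uniform unit vector. Its density is $O(\sqrt d)$. A union bound gives failure probability $O(d^{-1/2})$.

\emph{Property 3.} By (c), we can cover $[\mu,L]$ by a fixed number $B$ of closed intervals $I_j$, each inside an open interval $I_j^+$, so that with probability tending to one each $I_j^+$ contains at most $d/16$ of the $\lambda_a$. Condition on the eigenvalues. By (b), the matrix of those $v_a$ with $\lambda_a\in I_j^+$ is distributed, up to column signs, as
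\[
G\diag\bigl((G_1^\top G_1)^{-1/2},\dots,(G_M^\top G_M)^{-1/2}\bigr).
\]
Here $G=[G_1,\dots,G_M]$ is Gaussian with $d$ rows and at most $d/16$ columns. The smallest singular value of this matrix is at least $\sigma_{\min}(G)/\norm G$. By (a) with $u=\sqrt d/12$, this is at least $1/2$ for all $j$, with probability tending to one.

Choose continuous functions $\kappa_j$ with values in $[0,1]$, equal to one on $I_j$ and to zero outside $I_j^+$. Choose polynomials $p_j$ within $1/(4\sqrt{BM})$ of $\kappa_j$ on $[\mu,L]$, and let $\ell_0$ exceed their degrees. These choices do not depend on $d$.

Given $y$, put $y_a'=(\lambda_a/M)^{1/2}y_a$, and pick $j$ with $\sum_{\lambda_a\in I_j}y_a'^2\ge\norm{y'}^2/B$. The matrix of all the $v_a$ has norm $\sqrt M$. Hence
\[
\Bigl\lVert\sum_ap_j(\lambda_a)y_a'v_a\Bigr\rVert
\ge\Bigl\lVert\sum_a\kappa_j(\lambda_a)y_a'v_a\Bigr\rVert-\frac{\norm{y'}}{4\sqrt B}
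\ge\frac{\norm{y'}}{4\sqrt B}\ge\frac{\sqrt\mu\,\norm y}{4\sqrt{BM}}.
\]
The vector on the left is a linear combination of the blocks of $W_\ell y$, with the coefficients of $p_j$. Its norm is therefore at most a constant times $\norm{W_\ell y}$.
\end{proof}

\subsubsection{Theorem~\ref{thm:noise}}

\begin{proof}
\emph{Estimating the surrogates.}
Fix one rate $\gamma$, and let sums run over the last $T$ of its $T+1$ rounds. Put $u_t=(1,x_t)$, $\Xi=[-h_\gamma,\ H_\gamma]$, and
\[
Y=\frac1T\sum_te_tu_t^\top,\qquad\Gamma=\frac1T\sum_tu_tu_t^\top,\qquad\bar\Gamma=\frac1T\sum_t\E[u_tu_t^\top\mid\mF_{t-1}].
\]
When $\Gamma$ is invertible, regressing $q_t$ on $u_t$ gives $\hat\Xi=\Xi+Y\Gamma^{-1}$. We have $\E\norm{u_t}^4\le4R^4$. By orthogonality of martingale differences,
\[
\E\norm Y_F^2\le2R^4/T,\qquad\E\norm{\Gamma-\bar\Gamma}_F^2\le4R^4/T.
\]
Let $\bar x=T^{-1}\sum_t\E[x_t\mid\mF_{t-1}]$, so that $\E\norm{\bar x}^2\le R^2$. The conditional covariance of $x_t$ is at least $\eta^2\sigma^2I$. For a unit vector $(\beta,v)\in\R\times\R^d$, Jensen's inequality gives
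\[
(\beta,v)^\top\bar\Gamma(\beta,v)\ge(\beta+v^\top\bar x)^2+\eta^2\sigma^2\norm v^2\ge\frac{\eta^2\sigma^2}{2(1+\norm{\bar x}^2)}.
\]
The last step uses $1\le2(\beta+v^\top\bar x)^2+(1+2\norm{\bar x}^2)\norm v^2$.

Let $\delta'=\delta/(3K)$. By Markov's inequality, with probability at least $1-3\delta'$, each of $\norm Y_F^2$, $\norm{\Gamma-\bar\Gamma}_F^2$ and $\norm{\bar x}^2$ is at most $1/\delta'$ times its bound in expectation. Put
\[
\xi:=\frac{16R^4}{\eta^2\sigma^2(\delta')^{3/2}\sqrt T}.
\]
On this event, if $\xi\le1$, then $\Gamma\succeq\eta^2\sigma^2\delta'I/(8R^2)$ and $\norm{\hat\Xi-\Xi}_F\le\xi$. Take a union bound over the rates, invert \eqref{eq:moments}, and symmetrize. With probability at least $1-\delta$, we obtain $C_0$, $C_1$ and $s$ with Frobenius error $O(\xi)$.

\emph{Stability of Algorithm~\ref{alg}.}
We have $\norm{C_0},\norm{C_1}=O(1)$ and $\norm s=O(R)$. By Lemma~\ref{lem:conditioning}, the spectrum of $C_0$ lies in $\{0\}\cup[c^2,\infty)$. Hence $C_0^{1/2}=\kappa_+(C_0)$ and $X=\kappa_-(C_0)$, for fixed Lipschitz functions $\kappa_\pm$ that vanish on $(-\infty,0]$ and equal $\tau^{\pm1/2}$ on $[c^2,\infty)$. Apply these functions to the estimate of $C_0$. A Lipschitz function acts on symmetric matrices with the same Lipschitz constant in Frobenius norm \citep{bhatia}. So we obtain $C_0^{1/2}$, $X$ and $XC_1X$ with error $O(\xi)$.

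In line 2, keep the $Md$ largest eigenvalues. The true ones are at least $\mu$ and are separated by $d^{-5}$. By the Weyl and Davis--Kahan inequalities, each $\lambda_a$ has error $O(\xi)$, and each $o_a$ has error $O(d^5\xi)$ up to sign. With that same sign, $g_a$ has error $O(d^5\xi)$ and $\zeta_a$ has error $O(Rd^5\xi)$. Note that $\mu/M\le\norm{g_a}^2\le L/M$.

In line 4, join $a$ and $b$ when their estimated unit vectors have inner product below $d^{-3}/2$ in absolute value. By Property 2 of Lemma~\ref{lem:conditioning}, this gives the correct graph once $d^8\xi$ is below a small constant. Each output is a sum of $d$ terms, and so has error $O(Rd^6\xi)$. It is thus enough that $\xi$ be a small constant times $\epsilon/(Rd^8)$, which the bound on $T$ ensures.
\end{proof}

\subsection{Results from Section~\ref{sec:logistic}}

\subsubsection{Theorem~\ref{thm:logistic}}

\begin{proof}
Let $p=Mnd$. For data $z\in\R^p$, let $G_z(x,\gamma)$ be the aggregated update at model $x$ and rate $\gamma$. It is real analytic on $\R^p\times\R^d\times\R$.

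\emph{Step 1: for almost every $z$, the function $G_z$ determines the clients.}
Assume that the $z_a$ are distinct up to sign and that no nonempty subset of them sums to zero. Suppose $G_{z'}\equiv G_z$. We have
\[
G_z(x,0)=\frac K{2Mn}\sum_a\bigl(1+\tanh(z_a^\top x/2)\bigr)z_a.
\]
The constant function and the functions $\tanh(v^\top x)$, for nonzero $v$ distinct up to sign, are linearly independent \citep{sussmann}. Since $\tanh(v^\top x/2)v$ is even in $v$, the lists $z'$ and $z$ agree up to order and signs. Their sums agree as well, so no sign is flipped. Thus $z'$ only redistributes the examples.

Differentiating the local steps at $\gamma=0$ gives
\[
\partial_\gamma G_z(x,0)=-\frac1{2M}\binom K2\nabla_x\sum_i\norm{\nabla f_i(x)}^2.
\]
Fix another partition of the examples, and a pair $a\ne b$ that lies together in exactly one of the two partitions. Consider the difference between their values of $\sum_i\norm{\nabla f_i(x)}^2$. When $z_a=z_b\ne0$ and all other examples vanish, it equals $\pm2n^{-2}\norm{z_a}^2(1+e^{-z_a^\top x})^{-2}$, which is not constant in $x$. By analyticity, it is nonconstant for almost every $z$. There are finitely many partitions, which proves Step 1.

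\emph{Step 2: almost any $p+1$ evaluations determine $G_z$.}
This is the argument of \citet{sontag}. Fix $z$. Suppose $G_{z'}\not\equiv G_z$, but the two agree at $u_1,\dots,u_{p+1}\in\R^{d+1}$. Some coordinate of $G_{z'}-G_z$ vanishes to finite order at each $u_j$. So for each $j$, some partial derivative of it in $u$, possibly of order zero, vanishes at $u_j$ and has nonzero gradient there. These $p+1$ equations have independent differentials, as they involve different $u_j$. Hence $(z',u_1,\dots,u_{p+1})$ lies in one of countably many manifolds of dimension $(p+1)(d+1)-1$. Their projections to $\R^{(p+1)(d+1)}$ form a null set $\mathcal N_z$.

\emph{Step 3: the trajectory avoids $\mathcal N_z$.}
The transcript reveals $G_z$ at $u_j=(x_{jd+1},\gamma_{jd+1})$ for $j=1,\dots,p+1$. It suffices to show that for almost every $(z,x_1)$, the map from schedules to $(u_j)_j$ is a submersion almost everywhere. Its Jacobian with respect to $\eta_1,\dots,\eta_{(p+1)d}$ and the $\gamma_{jd+1}$ is block triangular in chronological order. The diagonal blocks are $1$ and the matrices
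\[
\partial x_{jd+1}/\partial(\eta_{(j-1)d+1},\dots,\eta_{jd}).
\]
The determinant of each such matrix is analytic in the data, $x_1$ and the schedule, so we need only one real point where it is nonzero. Set all $\gamma_t$ and all earlier $\eta_t$ to zero, which reduces to $j=1$. Take two opposite examples along each coordinate axis, and set the rest to zero. Their lengths can be chosen so that $G_z(x,0)=\diag(\lambda_a)x+O(\norm x^3)$ with distinct $\lambda_a>0$. For $x_1=\epsilon(1,\dots,1)$, the $(a,t)$ entry of the block is
\[
-\frac{\epsilon}{\lambda_a^{-1}-\eta_t}\prod_{t'=1}^d(1-\eta_{t'}\lambda_a)+O(\epsilon^3).
\]
For small distinct $\eta_t$, the leading term is a Cauchy matrix with rescaled rows, and is invertible. The block is therefore invertible for small $\epsilon$.
\end{proof}

\end{document}
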